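# Model Collapse in Iterated PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a chain of learners in which the first is trained on correctly labeled examples, and each later one only on fresh inputs labeled by its predecessor. We ask how many examples per generation are needed to keep $T$ generations accurate, whatever the input distribution. Summing the errors shows that about $T$ suffice, and a simple argument shows that about $\log T$ are needed. We call a class *sustainable* if the logarithmic rate can be achieved.

We show that every class of finite Littlestone dimension is sustainable by a proper learner. So is every class definable in an o-minimal structure, including halfspaces and neural networks with real weights. However, learnability alone is not enough. We construct a class of VC dimension at most three for which any learner whose hypotheses come from a class of VC dimension $k$ needs $T^{\Omega(1/k)}$ examples per generation. We also construct a learnable partial concept class for which every learner, with no restriction on its hypotheses, needs $\Omega(T^{1/4})$.

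## 1 Overview

Models that are trained repeatedly on the output of earlier models tend to lose track of the original data. This is known as *model collapse* [15, 1], and was studied earlier as *iterated learning* [10]. The usual remedies retain the original data [8] or supply fresh real data [16]. Amin et al. [4] study PAC learning from a mixture of real and synthetic labels.

Our concern is the case in which no real label is ever seen again. Xu et al. [18] show that parametric estimators avoid collapse in this case if the sample size grows superlinearly with the generation. Chazelle and Wang [6] show that logarithmic growth suffices for Bayesian learners with finitely many hypotheses and known likelihoods. This leaves a basic question open. Is polynomial growth only a defect of particular learning rules, or can it be forced by the learning problem?

In this paper we answer this question for distribution-free PAC learning, and find that both situations occur.

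First, logarithmic growth suffices for the standard hypothesis classes. We prove this for every o-minimally definable class (Theorem 6). We also prove it for every class of finite Littlestone dimension, with polynomial dependence on that dimension (Theorem 7). The first result covers thresholds on the real line, which have no replicable learner [3, 5]. Thus successive generations need not be able to agree on a hypothesis. It is enough that they agree on a few rounded statistics and keep moving back towards them.

Second, there is a class of VC dimension at most three on which every learner with a fixed model class collapses within polynomially many generations (Theorem 11). Here a fixed model class is any set of hypotheses of bounded VC dimension. The learner may be improper, may know its generation number, and may share unlimited randomness with the other generations. For partial concept classes we remove the restriction on hypotheses altogether (Theorem 12). To our knowledge, these are the first polynomial lower bounds for iterated PAC learning that do not depend on the training rule.

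Proper sustainability therefore lies strictly between online learnability and PAC learnability. Our results concern sample size only, and we make no claim about running time. We do not settle whether a total class of finite VC dimension can defeat learners whose capacity grows without restriction.

Sections 5 and 6 do not depend on Sections 3 and 4. Proofs not given in the text are in the appendix.

## 2 The Model of Iterated Learning

### 2.1 Basic Definitions

A *concept class* $\mathcal H$ is a set of functions from a domain $\mathcal X$ to $\{-1,1\}$. For a distribution $\mathcal D$ over $\mathcal X$, let
$$\mathrm{err}_{\mathcal D}(f,h)=\Pr_{x\sim\mathcal D}[f(x)\ne h(x)].$$

An *iterated learner* with sample size $m$ consists of a random seed $R$ and maps $A_1,A_2,\dots$. Given a target $f\in\mathcal H$, set $h_0=f$. Generation $t$ receives fresh inputs $U_t\sim\mathcal D^m$ with labels $s_t=h_{t-1}(U_t)$. It outputs a classifier
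$$h_t=A_t(R,U_t,s_t):\mathcal X\to\{-1,1\}.$$
The seed is drawn once, independently of the data, and contains all of the learner's randomness. Nothing else passes between generations, and $\mathcal D$ is unknown. We make the usual measurability assumptions.

The learner has *model class* $\mathcal G$ if its outputs always lie in $\mathcal G$, and is *proper* if $\mathcal G=\mathcal H$. It is *stationary* if all the maps $A_t$ are equal.

### 2.2 Sustainability

**Definition 1 (Sustainability)** *A learner* $(\epsilon,\delta)$-sustains $\mathcal H$ for $T$ generations *if, for every $\mathcal D$ and $f\in\mathcal H$, with probability at least $1-\delta$ we have $\mathrm{err}_{\mathcal D}(f,h_t)\le\epsilon$ for all $t\le T$. The class is* sustainable *if for all $\epsilon,\delta>0$ there is a constant $C$ such that, for every $T\ge2$, some learner achieves this with $m\le C\log T$.*

If $\mathcal H$ has VC dimension $d$, then any consistent proper learner, run with accuracy $\epsilon/T$ and confidence parameter $\delta/T$, succeeds with $m=\tilde O(dT/\epsilon)$. In the other direction, the logarithm cannot be removed.

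**Lemma 2** *If $|\mathcal H|\ge3$ and $\epsilon,\delta\le1/4$, then every learner that $(\epsilon,\delta)$-sustains $\mathcal H$ for $T$ generations has $m\ge(\ln T)/(4\epsilon)$.*

### 2.3 Partial Concepts

A *partial concept* may be undefined on part of the domain, and $\mathcal D$ must be supported where the target is defined. A set is shattered if each of its labelings is realized by a concept defined on the whole set. Alon et al. [2] proved that a partial class is PAC learnable if and only if its VC dimension is finite. Definition 1 applies to partial classes without change. We use them only in Section 6.

## 3 Sustaining Definable Classes

### 3.1 Tags

To correct accumulated error, a learner needs a way of recognizing where it should be. We give it finitely many statistics that locate a concept under every distribution.

**Definition 3 (Separating Tags)** *A* tag *is a map $\nu:(\mathcal X\times\{-1,1\})^n\to[K]$. Let $\Phi_{\mathcal D}(g)\in[0,1]^K$ be the distribution of $\nu$ on $n$ examples drawn from $\mathcal D$ and labeled by $g$. The class $\mathcal H$* has separating tags *if for every $\epsilon>0$ there are a tag $\nu$ and a number $\tau>0$ such that, for all $\mathcal D$ and $f,g\in\mathcal H$,*
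$$\mathrm{err}_{\mathcal D}(f,g)>\epsilon\quad\Longrightarrow\quad\|\Phi_{\mathcal D}(f)-\Phi_{\mathcal D}(g)\|_\infty\ge\tau .$$

**Lemma 4** *A class of finite VC dimension that has separating tags is sustainable by a proper stationary learner.*

The learner uses a randomly shifted grid, as in the replicable rounding of Impagliazzo et al. [12]. It finds the cell containing the tag frequencies of its sample, and outputs the concept whose frequencies lie deepest in that cell. The original target is always a candidate. Hence the depth never falls much below that of the target, however many generations pass.

### 3.2 Tags for Definable Classes

Fix an o-minimal expansion of the real field [7]. We call $\mathcal H=\{h_w:w\in\mathbb R^p\}$ *definable* if the predicate $h_w(x)=1$ is definable in $(x,w)$. Such classes have finite VC dimension [14]. The real exponential field is o-minimal [17], so any fixed network built from arithmetic, ReLU, sigmoid and softmax units gives a definable class.

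**Lemma 5** *Let $A(x,w)$ be a definable predicate with $w\in\mathbb R^p$, and let $\epsilon>0$. There are $\tau>0$ and finitely many definable predicates $L_j(x_1,\dots,x_{r_j},w)$ with the following property. For any $\mathcal D$, let $\Lambda_j(w)$ be the probability of $L_j(\cdot,w)$ under $\mathcal D^{r_j}$. Then*
$$\|\Lambda(w)-\Lambda(w')\|_\infty\le\tau\quad\Longrightarrow\quad\Pr_{x\sim\mathcal D}[A(x,w)\ne A(x,w')]\le\epsilon .$$

We obtain a tag by fitting a parameter $w$ to some examples and reporting a rounded estimate of $\Lambda(w)$. This gives the following theorem.

**Theorem 6** *Every definable class is sustainable by a proper stationary learner.*

The constant in front of $\log T$ grows very rapidly with $p$. The next section gives a polynomial bound that covers parameters of bounded precision.

## 4 Sustaining Littlestone Classes

**Theorem 7** *Let $\mathcal H$ have Littlestone dimension $L$ over a finite domain of any size. For $T\ge2$, a proper stationary learner $(\epsilon,\delta)$-sustains $\mathcal H$ for $T$ generations with $m=\mathrm{poly}(L,1/\epsilon,1/\delta)\cdot\log T$.*

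Here the tag is a hash of the output of a replicable learner, which need not itself be proper. The theorem applies to every finite class, with $L\le\log_2|\mathcal H|$, after merging inputs that no concept distinguishes.

## 5 Collapse under Every Fixed Model Class

We now construct a class whose concepts form a cycle under suitable distributions. Each generation can measure displacements around the cycle exactly, but different generations cannot agree on an origin. The position of the target must therefore be rounded afresh at every step, and the rounding errors accumulate.

### 5.1 Construction of the Class

Let $q$ be an odd prime. A *path* is a pair of sequences $a,b\in\mathbb F_q^{\mathbb N}$. Its vertex in layer $i$ is
$$v_i=(b_1,\dots,b_i,a_{i+1},a_{i+2},\dots).$$
An example is a tuple $z=(q,i,v,\theta)$ with $i\in\mathbb N$, $v\in\mathbb F_q^{\mathbb N}$ and $\theta\in\mathbb F_q$. It *lies on* the path if $v=v_i$. In that case its *phase* is
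$$\varphi(z)=\theta-\sum_{l\le i}a_lb_l\in\mathbb F_q .$$

Let $\sigma:\mathbb F_q\to\{-1,1\}$ be positive exactly on the arc $\{1,\dots,(q-1)/2\}$. For $c\in\mathbb F_q$, the concept $f_{q,a,b,c}$ equals $\sigma(\varphi(z)-c)$ on examples that lie on the path, and $-1$ on all others. Let $\mathcal H^*$ consist of all these concepts, over all odd primes $q$.

Two vertices $v_i,v_j$ of a path, with $i\le j$, determine every vertex between them. They also determine $a_l$ and $b_l$ for $i<l\le j$. Consequently:

> $(*)$ The phase difference of two examples on a common path is a function of those two examples alone.

**Lemma 8** *The VC dimension of $\mathcal H^*$ is at most three.*

### 5.2 The Absence of a Common Origin

Fix $q$. Choose $a$ and $b$ uniformly, independently of the seed, and write $W=(R,a,b)$. For a finite set of layers $I$, let $\mathcal D_I$ be uniform on the examples that lie on the path and have layer in $I$.

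The next lemma says that, for a suitable $I$, given functions of the sample are almost uncorrelated with the phase, even with the path held fixed.

**Lemma 9** *Consider finitely many bounded functions $\Psi(R,\mathbf z,\psi)$, where $\mathbf z=(z_1,\dots,z_n)$ is a tuple of examples and $\psi\in\mathbb F_q$. For every $\eta>0$ there is a finite set $I$ such that, for each of these functions and each $e\in\mathbb F_q$,*
$$\mathrm E_W\Big|\mathrm E_{\mathbf z\sim\mathcal D_I^n}\big[\Psi(R,\mathbf z,\varphi(z_1))-\Psi(R,\mathbf z,\varphi(z_1)+e)\big]\Big|\le\eta .$$

The idea is as follows. If one sample lies far to the left of another, their phases differ by a long inner product, of which each sample sees only one side. Their choices of origin are therefore nearly uncorrelated. A Ramsey-type selection of $I$ extends this to samples whose layers interleave. Choosing the distribution by such an argument, after the learner is fixed, follows Alon et al. [3].

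### 5.3 Loss of Information

Fix a learner with sample size $m$ and a horizon $T$. Let the target be $f=f_{q,a,b,C}$, with $C$ uniform and independent of $W$, and let the inputs come from $\mathcal D_I$.

For a function $\mu:\mathbb F_q\to\mathbb R$, put
$$\|\mu\|^2=\frac1q\sum_\psi\mu(\psi)^2,\qquad (S_e\mu)(\psi)=\mu(\psi-e).$$
The function $\bar\sigma=\sigma+1/q$ has mean zero and norm at most one. We measure what generation $t$ could know about the target by
$$\mu_t=\mathrm E\big[S_C\bar\sigma\mid W,U_t,s_t\big].$$
Lemma 9 implies that, given $W$, the law of $\mu_t$ is nearly invariant under shifts.

**Lemma 10** *For every $K$ and $\eta>0$ there is a finite set $I$ such that, for all $t\le T$ and $e\in\mathbb F_q$,*
$$\mathrm E_W\sup_Z\Big|\mathrm E\big[\mathrm{dist}(\mu_t,Z)^2-\mathrm{dist}(S_e\mu_t,Z)^2\mid W\big]\Big|\le\eta ,$$
*where $Z$ ranges over nonempty sets of at most $K$ points of the unit ball.*

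**Theorem 11** *Let $k\ge3$, and consider any iterated learner with sample size $m$ whose model class has VC dimension at most $k$. If $T\ge100(m+1)^{2k}$, then there are $f\in\mathcal H^*$ and a finitely supported $\mathcal D$ with*
$$\mathrm E[\mathrm{err}_{\mathcal D}(f,h_T)]\ge0.45 .$$
*Hence, when $\epsilon+\delta<0.45$, sustaining $\mathcal H^*$ for $T$ generations requires $m=\Omega(T^{1/(2k)})$.*

**Proof:** Let $K=(m+1)^k$. Choose a prime $q\in[2K,4K]$, so that $q\ge17$. Take $I$ from Lemma 10, and let $V_t=\mathrm E\|\mu_t\|^2\le1$.

Given $W$, the batch $U_{t+1}$ is independent of $(C,U_t,s_t)$. Also, $s_{t+1}$ is a function of $(W,U_t,s_t,U_{t+1})$. Hence $\mu_{t+1}=\mathrm E[\mu_t\mid W,U_{t+1},s_{t+1}]$, and so
$$V_t-V_{t+1}=\mathrm E\|\mu_t-\mu_{t+1}\|^2 .$$
Given $W$ and $U_{t+1}$, Sauer's lemma leaves at most $K$ possible values for $s_{t+1}$, and therefore for $\mu_{t+1}$. Given $W$, conditioning on $U_{t+1}$ does not change the law of $\mu_t$. Thus
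$$V_t-V_{t+1}\ge\mathrm E_W\inf_Z\mathrm E\big[\mathrm{dist}(\mu_t,Z)^2\mid W\big].\tag{1}$$

Now let $\mu$ have mean zero. Since $q$ is prime, Parseval's identity shows that for $e\ne e'$,
$$\|S_e\mu-S_{e'}\mu\|\ge2\sin(\pi/q)\,\|\mu\|\ge\frac4q\|\mu\| .$$
Each point of $Z$ is therefore at distance less than $2\|\mu\|/q$ from at most one shift. As $q\ge2K$, at least half of the shifts are at least this far from $Z$, and so
$$\frac1q\sum_e\mathrm{dist}(S_e\mu,Z)^2\ge\frac2{q^2}\|\mu\|^2 .\tag{2}$$

Averaging Lemma 10 over $e$, and combining it with (1) and (2), gives
$$V_{t+1}\le(1-2/q^2)V_t+\eta .$$
Since $T-1\ge6q^2$, we have $V_T\le\exp(-12)+T\eta$. This is at most $10^{-4}$ when $\eta$ is small enough.

Finally, $h_T$ is determined by $(W,U_T,s_T)$. Given these, the mean of $f(z)$ is $\mu_T(\varphi(z))-1/q$. The phase is uniform under $\mathcal D_I$, so for a fresh example $z$,
$$\mathrm E[f(z)h_T(z)]\le\sqrt{V_T}+1/q<0.1 .$$
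The expected error therefore exceeds $0.45$. Some fixed choice of $a$, $b$ and $C$ attains at least this average. ∎

## 6 Collapse under Every Learner

The proof of Theorem 11 uses the model class only to count label vectors. An unrestricted hypothesis could spend a small fraction of its labels on writing down a relative phase to high precision. With partial concepts we can prevent this, by letting the examples reveal nothing except their cyclic order.

For each $M$, an example consists of $M$, a *name* $i\in[M]$, and one sign for each three-element subset of $[M]$ that contains $i$. Three examples with names $i<j<l$ are *oriented* by the product of their signs for $\{i,j,l\}$. A *ring* is a set of $M$ examples, one with each name, whose orientations are those of a cyclic order.

A concept is specified by a ring and an arc of that ring. It is $1$ on the arc, $-1$ on the rest of the ring, and undefined elsewhere. Call this class $\mathcal H^\circ$.

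Four examples have the same cyclic order in every ring that contains them, and no arc labels them alternately. So $\mathcal H^\circ$ has VC dimension at most three, and is PAC learnable.

**Theorem 12** *For every iterated learner with sample size $m$, and every $T\ge200m^4$, there are $f\in\mathcal H^\circ$ and a distribution $\mathcal D$ on its ring with $\mathrm E[\mathrm{err}_{\mathcal D}(f,h_T)]\ge0.45$.*

The proof shows that, in the limit of large rings, the chain is sensitive only to the cyclic order within consecutive pairs of batches. Each batch can then be rotated slightly relative to its predecessor without being noticed. These rotations add up to a random walk around the circle.

## A Additional Proofs

### A.1 Proof of Lemma 2

Among any three concepts there are two that agree at some point $x$ and disagree at some point $x'$. Give $x'$ mass $2\epsilon$ and $x$ the remaining mass. Run the learner on both targets with the same seed and inputs.

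If both runs succeed, then every hypothesis agrees with its own target at both points. A batch consisting only of copies of $x$ would then make the two runs output the same hypothesis, which is impossible. Hence
$$1/2\le1-2\delta\le\big(1-(1-2\epsilon)^m\big)^T .$$
This gives $T(1-2\epsilon)^m\le1$. The lemma follows because $1-2\epsilon\ge\exp(-4\epsilon)$. ∎

### A.2 Proof of Lemma 4

Let $d$ be the VC dimension. Take $\nu,n,K,\tau$ from Definition 3, and set $\zeta=\delta\tau/(16K)$. Split each batch into $M$ blocks of size $n$. Let $\hat\Phi_t(g)$ be the vector of tag frequencies when the blocks of $U_t$ are labeled by $g$. Generation $t$ can compute this vector for every $g\in\mathcal H$, and its own labels give it $\hat\Phi_t(h_{t-1})$.

The class induces at most $(2nM+1)^d$ labelings on $2M$ blocks. By the Vapnik–Chervonenkis inequality,
$$\Pr\Big[\exists t\le T,\ g\in\mathcal H:\ \|\hat\Phi_t(g)-\Phi_{\mathcal D}(g)\|_\infty>\zeta\Big]\le4KT(2nM+1)^d\exp(-M\zeta^2/8).\tag{3}$$
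This is at most $\delta/2$ for some $M=O(\log T)$, with a constant depending only on $\mathcal H,\epsilon,\delta$.

The seed is a uniform $R\in[0,\tau)$. Cut every coordinate of $\mathbb R^K$ at the points $R+\tau\mathbb Z$. The *depth* of a vector in a cell is its $\ell_\infty$ distance from the complement of the cell. Generation $t$ finds the cell containing $\hat\Phi_t(h_{t-1})$, and outputs a concept $g$ that maximizes the depth of $\hat\Phi_t(g)$ in it.

With probability at least $1-8K\zeta/\tau=1-\delta/2$, the vector $\Phi_{\mathcal D}(f)$ has depth at least $4\zeta$ in its cell $B$. Assume this, and assume that the event in (3) does not occur.

We show by induction that $\Phi_{\mathcal D}(h_t)$ has depth at least $2\zeta$ in $B$. This holds for $t=0$. If it holds for $t-1$, then generation $t$ selects $B$. The candidate $f$ has empirical depth at least $3\zeta$, so $h_t$ does too. Its true depth is then at least $2\zeta$.

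Thus $\|\Phi_{\mathcal D}(h_t)-\Phi_{\mathcal D}(f)\|_\infty<\tau$ for all $t\le T$, and so every $h_t$ has error at most $\epsilon$. ∎

### A.3 Proof of Lemma 5

We use induction on $p$, simultaneously for all input dimensions. The case $p=0$ is trivial. The conclusion is preserved by Boolean combinations, since we can split $\epsilon$ and concatenate the lists of predicates.

Write $w=(u,y)$ with $y\in\mathbb R$. By cell decomposition [7], $A$ is a Boolean combination of definable predicates of $(x,u)$ and predicates of the form $\xi(x,u)\prec y$. Here $\xi$ is a definable real function, and $\prec$ is either $<$ or $\le$. The first kind is covered by induction, so suppose that $A$ is of the second kind.

For $w=(u,y)$ and $w'=(u',y')$, let $E$ and $E'$ be the sets of inputs satisfying $A$. Put $\alpha=\mathcal D(E\setminus E')$ and $\beta=\mathcal D(E'\setminus E)$. If $x\in E\setminus E'$ and $x'\in E'\setminus E$, then
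$$\xi(x,u)<\xi(x',u)\qquad\text{and}\qquad\xi(x,u')>\xi(x',u').$$
Let $B((x,x'),u)$ be the predicate $\xi(x,u)<\xi(x',u)$. It follows that $\alpha\beta\le\Pr_{\mathcal D^2}[B(\cdot,u)\ne B(\cdot,u')]$.

The predicate $B$ has $p-1$ parameters. Apply the induction hypothesis to it with distribution $\mathcal D^2$ and accuracy $\epsilon^2/16$. Add $A$ itself to the resulting list, and make $\tau\le\epsilon/2$. Then $|\alpha-\beta|=|\mathcal D(E)-\mathcal D(E')|\le\epsilon/2$, and so
$$\alpha+\beta\le|\alpha-\beta|+2\sqrt{\alpha\beta}\le\epsilon .$$
∎

### A.4 Proof of Theorem 6

Apply Lemma 5 to the predicate $h_w(x)=1$ with accuracy $\epsilon/3$, obtaining $\Lambda$ and $\tau$. Partition the cube in which $\Lambda$ takes values into $K$ boxes of side at most $\tau/2$.

The tag splits its examples into two parts. It chooses a parameter $w$ consistent with the first part, and estimates $\Lambda(w)$ from the inputs of the second. It returns the box containing the estimate.

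Call a sample labeled by $g$ *good* if $\mathrm{err}_{\mathcal D}(g,h_w)\le\epsilon/3$ and the estimate is within $\tau/4$ of $\Lambda(w)$. By the VC bound and Hoeffding's inequality, a sample size independent of $\mathcal D$ and $g$ makes the sample good with probability at least $0.9$.

Suppose that good samples for $f$ and $g$ receive the same tag. Their parameters satisfy $\|\Lambda(w)-\Lambda(w')\|_\infty\le\tau$. Lemma 5 and the triangle inequality then give $\mathrm{err}_{\mathcal D}(f,g)\le\epsilon$.

Hence, if $\mathrm{err}_{\mathcal D}(f,g)>\epsilon$, the set of tags of good samples for $f$ has probability at least $0.9$ under $f$ and at most $0.1$ under $g$. Some tag has probabilities that differ by at least $0.8/K$. So $\mathcal H$ has separating tags, and Lemma 4 applies. ∎

### A.5 Proof of Theorem 7

We use the following result [9, 5]. For any $\alpha,\beta\in(0,1/2)$, a class of Littlestone dimension $L$ over a finite domain has a learner $G_r$, with seed $r$, that uses $n_0=\mathrm{poly}(L,1/\alpha,1/\beta)$ examples and satisfies
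$$\Pr[\mathrm{err}_{\mathcal D}(f,G_r(S))>\alpha]\le\beta,\qquad\Pr[G_r(S)\ne G_r(S')]\le\beta$$
for every $\mathcal D$ and target $f$. Here $S$ and $S'$ are independent samples.

Take $\alpha=\epsilon/4$ and $\beta=\delta/100$. By Markov's inequality, with probability at least $1-\delta/5$ over $r$, both probabilities conditioned on $r$ are at most $0.1$. Fix such an $r$. Then some hypothesis $h^*$ is returned with probability at least $0.9$, and it has error at most $\epsilon/4$.

The seed of our learner consists of $r$ and a uniformly random map $\pi:\{-1,1\}^{\mathcal X}\to[K]$. A block has $n=n_0+O(1/\epsilon^2)$ examples. To tag a block, run $G_r$ on its first $n_0$ examples, obtaining $h$. Return $\bot$ if $h$ errs on more than an $\epsilon/2$ fraction of the rest, and return $\pi(h)$ otherwise. We choose $n$ so that this empirical error is within $\epsilon/4$ of its mean with probability at least $0.95$.

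Let $P(g)$ be the probability of the tag $\pi(h^*)$ on a block labeled by $g$. Then $P(f)\ge0.85$.

Call $g$ *far* if $\mathrm{err}_{\mathcal D}(f,g)>\epsilon$. By Haussler's packing bound [11], the far concepts contain a $(0.05/n)$-net of size $N=n^{O(L)}$. Fix $g$ in this net.

- Since $\mathrm{err}_{\mathcal D}(g,h^*)>3\epsilon/4$, the hypothesis $h^*$ passes the test with probability at most $0.05$.
- The probability that $G_r$ returns some $h\ne h^*$ with $\pi(h)=\pi(h^*)$ has mean at most $1/K$ over $\pi$.

Take $K=\lceil100N/\delta\rceil$. With probability at least $1-\delta/5$ over $\pi$, the second probability is at most $0.05$ throughout the net. A far concept and its net point label a block differently with probability at most $0.05$. So $P(g)\le0.15$ for every far $g$.

Each generation finds the most frequent tag among its $M$ blocks. It then outputs a concept $g\in\mathcal H$ that maximizes the frequency of this tag when the blocks are relabeled by $g$.

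Apply (3) to the single tag $\pi(h^*)$, with $\zeta=0.1$. For $M=O(L\log(nL)+\log(T/\delta))$, with probability at least $1-\delta/5$, all frequencies of this tag are within $0.1$ of their probabilities.

We claim that then $P(h_t)\ge0.65$ for all $t\le T$. This holds for $t=0$. If it holds for $t-1$, then $\pi(h^*)$ has frequency at least $0.55$ and is selected. The candidate $f$ has frequency at least $0.75$, so $h_t$ does too, and $P(h_t)\ge0.65$. Hence no $h_t$ is far. ∎

### A.6 Proof of Lemma 8

Suppose that $z_1,\dots,z_4$, sorted by layer, are shattered. Some concept is positive on all four, so they lie on a common path. Any path containing $z_1$ and $z_4$ then contains $z_2$ and $z_3$. By $(*)$, the differences $\Delta_j=\varphi(z_j)-\varphi(z_1)$ do not depend on the path.

Consider a concept that is positive on $z_1$ and $z_4$. Then $e=\varphi(z_1)-c$ lies in the positive arc, and the label of $z_j$ is $\sigma(e+\Delta_j)$. The arc has fewer than $q/2$ elements, so its intersection with any translate of itself is an initial or final segment. As $e$ runs through the arc, each of the labels of $z_2$ and $z_3$ therefore changes at most once. At most three of their four joint labelings occur, a contradiction. ∎

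### A.7 Proof of Lemma 9

Let $\omega=\exp(2\pi\mathrm i/q)$, and expand each $\Psi$ in characters of $\psi$. The trivial character cancels in the difference. It is therefore enough to make finitely many random variables of the form
$$Y=\mathrm E_{\mathbf z\sim\mathcal D_I^n}\big[u(R,\mathbf z)\,\omega^{j\varphi(z_1)}\big],\qquad |u|\le1,\quad j\ne0,$$
arbitrarily small in $L^2(W)$.

For a set $J$ of $n$ layers, let $w(J)\in L^2(W)$ be the same expectation conditioned on the set of layers of $\mathbf z$ being $J$. It does not depend on $I$, and $|w(J)|\le1$.

*Separated sets.* Suppose that $g=\min J'-\max J>0$, and let $\Gamma=\{\max J+1,\dots,\min J'\}$. Condition on $R$ and on all coordinates of $a$ and $b$ outside $\Gamma$.

Examples with layers in $J$ contain $a_\Gamma$ but not $b_\Gamma$, and their phases involve neither. Examples with layers in $J'$ contain $b_\Gamma$ but not $a_\Gamma$, and their phases contain the term $-a_\Gamma\cdot b_\Gamma$. Hence
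$$w(J)\overline{w(J')}=F(a_\Gamma)\,F'(b_\Gamma)\,\omega^{j\,a_\Gamma\cdot b_\Gamma}$$
with $|F|,|F'|\le1$. The $q^g\times q^g$ matrix $(\omega^{j\,x\cdot y})$ has operator norm $q^{g/2}$. As in Lindsey's lemma, this gives
$$|\langle w(J),w(J')\rangle|\le q^{-g/2}.\tag{4}$$

*Weak limits.* Write sets as increasing tuples, and fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. For $l=n,\dots,1$, define $w(i_1,\dots,i_{l-1})$ to be the weak limit of $w(i_1,\dots,i_l)$ as $i_l\to\mathcal U$. These limits exist because the unit ball is weakly compact.

Taking the limits over $J'$ in (4) gives $\langle w(J),w(\emptyset)\rangle=0$ for every $J$. Taking the limits over $J$ then gives $w(\emptyset)=0$. Define the increments
$$d(i_1,\dots,i_l)=w(i_1,\dots,i_l)-w(i_1,\dots,i_{l-1}).$$
Each $w(J)$ is the sum of the $n$ increments of its prefixes. Each increment tends weakly to zero in its last index.

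*Choice of layers.* Fix $\gamma>0$, and choose the elements of $I$ in increasing order. When adding an element $i$, consider the increments whose indices are all among the elements chosen so far, including $i$. We require that each one ending in $i$ have inner product at most $\gamma$ in absolute value with each one ending earlier. There are finitely many requirements, even over all the variables $Y$, and each holds for a set of $i$ in $\mathcal U$. So $I$ can be made as large as we like.

If $J,J'\subset I$ are disjoint, their increments have different last indices, and so $|\langle w(J),w(J')\rangle|\le n^2\gamma$. Two independent uniform $n$-subsets of $I$ intersect with probability at most $n^2/|I|$. The same bound holds for the probability that $\mathbf z$ has a repeated layer. Therefore
$$\|Y\|_2\le\sqrt{n^2\gamma+n^2/|I|}+n^2/|I|,$$
which can be made arbitrarily small. ∎

### A.8 Proof of Lemma 10

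Fix $t\le T$ and a label vector $s\in\{-1,1\}^m$. Define the random vector $p_s$ by
$$p_s(c)=\Pr[C=c,\ s_t=s\mid W,U_t].$$
It lies in the compact set $\mathcal P$ of nonnegative vectors on $\mathbb F_q$ with sum $|p|\le1$.

*Polynomials.* Let $z_1$ be the first example in $U_t$. By $(*)$, the initial labels under offset $c$ are a function of the examples and of $c-\varphi(z_1)$. So the indicator of $s_t=s$ under offset $c$ has the form
$$\chi(R,U_1,\dots,U_t,\ c-\varphi(z_1)),$$
where $\chi$ does not depend on the path or on $I$. The value $p_s(c)$ is $1/q$ times its mean over $U_1,\dots,U_{t-1}$.

For a monomial $Q(p)=\prod_{l=1}^rp(c_l)$, take $r$ independent copies of these earlier batches. Collect all the examples into a tuple $\mathbf z$ beginning with $z_1$, and set
$$\Psi(R,\mathbf z,\psi)=q^{-r}\prod_{l=1}^r\chi\big(R,U^{(l)}_1,\dots,U^{(l)}_{t-1},U_t,\ c_l-\psi\big).$$
Then $\mathrm E[Q(S_ep_s)\mid W]=\mathrm E_{\mathbf z}\Psi(R,\mathbf z,\varphi(z_1)+e)$. Tuples can be padded to a common length. By Lemma 9 and linearity, for any finite set of polynomials $Q$ we can choose $I$ so that
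$$\mathrm E_W\big|\mathrm E[Q(p_s)-Q(S_ep_s)\mid W]\big|\tag{5}$$
is arbitrarily small, simultaneously for all these $Q$ and all $t\le T$, $s$ and $e$.

*Distances.* For $p\ne0$, let $\mu(p)=|p|^{-1}\sum_cp(c)S_c\bar\sigma$. This lies in the unit ball, and $\mu(S_ep)=S_e\mu(p)$. Define
$$G_Z(p)=|p|\,\mathrm{dist}(\mu(p),Z)^2,\qquad G_Z(0)=0 .$$
On the event $s_t=s$ we have $\mu_t=\mu(p_s)$. Hence, for every $e$,
$$\mathrm E\big[\mathrm{dist}(S_e\mu_t,Z)^2\mid W\big]=\sum_s\mathrm E\big[G_Z(S_ep_s)\mid W\big].$$

Regard $Z$ as a $K$-tuple in the unit ball. Since $G_Z(p)\le4|p|$, the function $G_Z(p)$ is jointly continuous on a compact set. The family $\{G_Z\}$ is therefore compact in the supremum norm on $\mathcal P$. By the Weierstrass theorem, for any $\gamma>0$ there is a finite set of polynomials that approximates every $G_Z$ to within $\gamma$.

Choose $I$ so that the sum of (5) over this set is at most $\gamma$. The quantity in the lemma is then at most $3\cdot2^m\gamma$. Taking $\gamma=\eta/(3\cdot2^m)$ completes the proof. ∎

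### A.9 Proof of Theorem 12

*The random instance.* Give the $M$ names independent uniform angles in $\mathbb R/\mathbb Z$. Independently for each triple, choose its three signs uniformly, subject to their product being the orientation of its angles. Let $\mathcal D$ be uniform on the resulting ring. Let the target be $F(\text{angle})$, where $F$ is $1$ on $[0,1/2)$ and $-1$ elsewhere.

Let $U_{T+1}$ consist of one test example, so that there are $n=mT+1$ examples in all. Their names are distinct except with probability at most $n^2/M$, and we condition on this. Their angles are then independent and uniform.

Any two of the three signs of a triple are independent and uniform. So, given the angles, the joint law of the examples depends only on their cyclic order $o$. Removing some examples gives the law for the induced order.

For a sequence of label vectors $\mathbf s=(s_1,\dots,s_{T+1})$, define
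$$P_{\mathbf s}(o)=\mathrm E\Big[\prod_{t=1}^T\mathbf 1\big[A_t(R,U_t,s_t)(U_{t+1})=s_{t+1}\big]\ \Big|\ o\Big].\tag{6}$$
This is the probability of $\mathbf s$ when the chain is started with labels $s_1$. There are finitely many pairs $(\mathbf s,o)$, so all these numbers converge along a subsequence of values of $M$. It suffices to show that the limiting error exceeds $0.45$.

*Distant batches can be interchanged.* Suppose that $o$ and $o'$ differ by interchanging two adjacent examples $u\in U_t$ and $v\in U_{t'}$, with $|t-t'|\ge2$. We claim that $P_{\mathbf s}(o)=P_{\mathbf s}(o')$ in the limit. This is a form of the double limit property of inner products [13].

Replace $u,v$ in $o$ by $2r$ consecutive examples $u_1,v_1,\dots,u_r,v_r$, and draw examples for the enlarged order. No factor of (6) involves both $u$ and $v$. With $u_i$ and $v_j$ in their places, the product therefore has the form $\alpha_i\beta_j$, for indicator variables $\alpha_i$ and $\beta_j$. Its mean is $P_{\mathbf s}(o)$ when $i\le j$, and $P_{\mathbf s}(o')$ when $i>j$.

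Hilbert's inequality gives
$$\Big|\sum_{i\ne j}\frac{\alpha_i\beta_j}{j-i}\Big|\le\pi\|\alpha\|_2\|\beta\|_2\le\pi r .$$
Take expectations, and use $\sum_{i<j}1/(j-i)\ge r(\ln r-1)$. For $r\ge3$ we obtain
$$|P_{\mathbf s}(o)-P_{\mathbf s}(o')|\le\frac{\pi}{\ln r-1}.$$
Since $r$ can grow with $M$, the claim follows.

*The random walk.* Let $\gamma_t$ be the angle of the first example of $U_t$. The *shape* of $U_t$ is its list of angles relative to $\gamma_t$. The increments $\Delta_t=\gamma_{t+1}-\gamma_t$ are uniform, and are independent of each other, of $\gamma_1$ and of the shapes.

Given the shapes, at most $m^2$ values of $\Delta_t$ make an angle of $U_t$ coincide with an angle of $U_{t+1}$. These values cut the circle into intervals. Let $J_t$ be the interval containing $\Delta_t$. Condition on $\gamma_1$, the shapes and all the $J_t$. Then $s_1$ is fixed, and $(\Delta_1,\dots,\Delta_T)$ is uniform on the box $\prod_tJ_t$.

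Inside this box, only examples from batches at least two apart can coincide. For almost all shapes, these coincidences occur on distinct hyperplanes. A generic segment in the box crosses them one at a time, and each crossing is an interchange covered by the claim. Hence the limiting $P_{\mathbf s}$ is constant almost everywhere on the box.

The final prediction is therefore conditionally independent of the test angle $\gamma_{T+1}$. Its conditional correlation with the target is at most $|\mathrm E F(\gamma_{T+1})|$.

Put $\lambda=1/(2m^2)$. Given the shapes, each $J_t$ independently has length at least $\lambda$ with probability at least $1/2$. By Hoeffding's inequality, the number $N$ of such intervals is at least $T/4$, except with probability $\exp(-T/8)$. When this holds, the inequality $|\sin x/x|\le(1+x^2/3)^{-1/2}$ gives, for $j\ne0$,
$$\big|\mathrm E\exp(2\pi\mathrm i\,j\gamma_{T+1})\big|\le(1+3j^2\lambda^2)^{-N/2}\le\frac2{3Nj^2\lambda^2}.$$
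The Fourier coefficients of $F$ have modulus $2/(\pi|j|)$ for odd $j$, and vanish otherwise. Thus
$$|\mathrm EF(\gamma_{T+1})|\le\frac4{3\pi N\lambda^2}\sum_{j\text{ odd}}|j|^{-3}\le\frac1{N\lambda^2}\le\frac{16m^4}T\le0.08 .$$

The limiting error is at least $\big(1-0.08-\exp(-25)\big)/2>0.45$. For a large enough $M$ in the subsequence, some fixed ring and target therefore give expected error at least $0.45$. ∎
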